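# Undercoverage of Length-Minimizing Confidence Intervals in Regression Discontinuity Designs with a Discrete Running Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolesár and Rothe (2018) construct confidence intervals (CIs) for regression discontinuity designs that are honest under a bound on the second derivative. They state that honesty is retained when the bandwidth minimizes the estimated length of the CI. We show that this extension can fail when the running variable is discrete and the errors are skewed, although all variance estimates are consistent. Suppose that the number of support points is fixed, and that worst-case bias and standard error are of the same order. With $m$ candidate windows, there are unbalanced designs with binary outcomes in which limiting coverage is arbitrarily close to $(1-\alpha)^m$. This is the exact worst case for homoskedastic errors and a regression function that is convex on one side of the cutoff and concave on the other. For balanced designs with many support points, we derive a leading coverage error that decays like the inverse sixth root of the effective sample size. With a fixed number of support points, minimizing length over convex combinations of the estimators restores honesty and never lengthens the CI.

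## 1. Introduction

In a sharp regression discontinuity design (RDD), treatment is determined by whether a running variable crosses a cutoff. Its effect is measured by the jump in the conditional expectation function (CEF) of the outcome. The usual estimator fits a line on each side within a window. When the running variable is discrete, the window cannot be made arbitrarily narrow, and inference has to account for bias.

Kolesár and Rothe (2018, henceforth KR) do so by bounding the second derivative (BSD) of the CEF, building on Donoho (1994) and Armstrong and Kolesár (2020). Their Proposition 1 shows that the resulting CI is honest at a nonrandom bandwidth: it has correct asymptotic coverage uniformly over the class of CEFs. KR then recommend the bandwidth that makes the CI shortest. They argue informally, in their Section 5.1, that honesty survives this choice, because outcomes affect the length only through a consistent variance estimator.

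In this paper, we show that their proposition cannot be extended in this way, and we determine how large the failure can be. A discrete running variable leaves finitely many windows. As the smoothness bound varies, the best window changes, and at each change at least two windows tie. Near a tie, the choice is decided by the sampling error of the variance estimates, however small it is. If the outcome is skewed, that error is correlated with the error of the point estimate.

We first hold the number of support points fixed and keep bias and standard error of the same order. We give an explicit condition on third moments under which a tie causes undercoverage. It holds, for example, with seven equally spaced, equally likely support points and any common error law with a nonzero third moment. We then construct designs with $m$ windows in which the rule reports a CI that misses the true effect almost whenever one is available. Coverage approaches $(1-\alpha)^m$, and a matching lower bound holds for homoskedastic errors and CEFs with opposite curvature on the two sides. These designs are very unbalanced, but they satisfy KR's regularity conditions. Under heteroskedasticity, continuous kernels such as the triangular one also allow coverage arbitrarily close to zero.

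Ties are not needed for the effect to matter. In balanced designs with many support points, we derive the leading term of the coverage error. If third moments differ across the cutoff, it has order $N_*^{-1/6}$, where $N_*$ is the number of observations on each side of the optimal window. Finally, for a fixed number of support points, we show that minimizing length over convex combinations of the estimators gives an honest CI.

The closest positive result is due to Noack and Rothe (2024). They prove honesty with an estimated bandwidth, assuming that it is consistent for an infeasible optimal one. That assumption fails at a tie. Armstrong and Kolesár (2018) adjust critical values for searches over bandwidths when the running variable is continuous. Their concern is a researcher who looks at the point estimates, which the rule studied here never does.

The general mechanism, selection on a correlated statistic near a tie, is familiar from Leeb and Pötscher (2005) and Andrews, Kitagawa, and McCloskey (2024). Altonji and Segal (1996) document small-sample bias from correlation between sample moments and their estimated variances. Stensrud (2026) illustrates undercoverage from reporting the smallest standard error, in an example where it diminishes with the sample size. Hoshino and Nakano (2026) show that, in Gaussian difference-in-differences designs, selecting on pre-treatment fit can be as harmful as selecting on significance. We are not aware of earlier work showing a first-order failure of length-minimizing BSD CIs.

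Section 2 illustrates the mechanism, and Section 3 sets up the model. Section 4 contains the main results, Section 5 gives the honest alternative, and Section 6 concludes. All proofs are in the appendix.

## 2. An Illustration of the Distortion

Take $m$ independent samples of equal size from a Bernoulli distribution with mean $q\in(0,1/2)$. Compute the usual CI for $q$ in each, and report the shortest. Every variance estimate is consistent, and the ratio of any two lengths tends to one. But near $q$ the estimated variance increases with the sample mean, so the rule reports the smallest mean. With $V_1,\dots,V_m$ independent standard normal, the limiting coverage is
$$P\big(|\min_j V_j|\le z_{1-\alpha/2}\big)=(1-\alpha/2)^m-(\alpha/2)^m .$$

An RDD might seem safer, since its estimators use nested samples and have different variances. However, differences in variance can be offset exactly by differences in worst-case bias. Bias can also put nearly all of the non-coverage probability $\alpha$ in one tail. The worst case for an RDD is therefore worse than this example.

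## 3. Econometric Framework

### 3.1. Model, estimators and CIs

We observe $(Y_i,X_i)$, $i=1,\dots,N$, with $Y_i=\mu(X_i)+\varepsilon_i$ and $\mathbb E(\varepsilon_i\mid X_i)=0$. The parameter of interest is $\tau=\lim_{x\downarrow0}\mu(x)-\lim_{x\uparrow0}\mu(x)$. The class $\mathcal M_{\rm H}(K)$ contains the functions whose derivative is $K$-Lipschitz on each side of zero. Throughout, $0<\alpha<1/2$.

The support points are $x_1,\dots,x_G$. At $x_g$ there are $n_g$ observations, with mean $\bar Y_g$ and unbiased sample variance $\hat\sigma_g^2$. A *window* is a set $\{g:|x_g|\le h\}$ with at least two points on each side of the cutoff. We number the windows $j=1,\dots,m$ in increasing order. The local linear estimator on window $j$, its standard error, and its worst-case conditional bias are
$$\hat\tau_j=\sum_g\hat w_{gj}\bar Y_g,\qquad \widehat{\rm se}_j^{\,2}=\sum_g\hat w_{gj}^2\frac{\hat\sigma_g^2}{n_g},\qquad B_j=-\frac K2\sum_g\hat w_{gj}x_g|x_g|, \tag{3.1}$$
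where the $\hat w_{gj}$ are least squares weights. The bias equals $\pm B_j$, for all $j$ at once, at the CEFs
$$\mu^\pm(x)=\text{constant}\mp Kx|x|/2 .$$

Let $\operatorname{cv}(r)$ be the $1-\alpha$ quantile of $|\mathcal N(r,1)|$, and put $\chi(B,s)=s\operatorname{cv}(B/s)$. The BSD CI and its length-minimizing version are
$$C_j=[\hat\tau_j\pm\chi(B_j,\widehat{\rm se}_j)],\qquad \hat C=C_{\hat\jmath},\qquad \hat\jmath\in\arg\min_j\chi(B_j,\widehat{\rm se}_j).$$

### 3.2. Asymptotic framework

**Assumption 1.** For each $N$ the data are i.i.d., with CEF $\mu_N\in\mathcal M_{\rm H}(K)$ for a fixed $K>0$.

(i) $X_i=N^{-1/4}u_{gN}$ with probability $\pi_g>0$, $g=1,\dots,G$, where $G$ and $\pi$ are fixed. The $u_{gN}$ converge to distinct limits $u_g$, at least two on each side of the cutoff. Their signs, and the ordering of their absolute values including ties, are those of the limits.

(ii) The errors are bounded uniformly in $N$. Their law at support point $g$ converges to a law with variance $\sigma_g^2>0$ and third moment $\gamma_g$.

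For each window, these conditions imply those of KR's Proposition 1. The factor $N^{-1/4}$ keeps bias and standard error of the same order. It is equivalent to a fixed support with smoothness bound $K/\sqrt N$, the scaling of misspecification that KR use to study clustered standard errors.

If the support and $K$ were both fixed, the narrowest window would eventually be selected, and there would be no selection effect. That approximation misses the choice researchers face. In six of the eight BSD specifications in KR's applications, the selected window is not the narrowest.

Let $w_{gj}$ be the weights computed from $(u,\pi)$, and define
$$b_j=-\tfrac12\sum_gw_{gj}u_g|u_g|,\qquad s_j^2=\sum_g\frac{w_{gj}^2\sigma_g^2}{\pi_g},\qquad r_j=\frac{Kb_j}{s_j},\qquad L_j=\chi(Kb_j,s_j).$$
Then $L_j$ is the limit of $\sqrt N$ times the half-length of $C_j$. We write $J=\arg\min_jL_j$.

## 4. Theoretical Properties of Length-Minimizing Confidence Intervals

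### 4.1. Fixed number of support points

Define
$$a_{gj}=\frac{\partial L_j}{\partial\sigma_g^2}=\frac{\operatorname{cv}(r_j)-r_j\operatorname{cv}'(r_j)}{2s_j}\,\frac{w_{gj}^2}{\pi_g},\qquad \Gamma_{ijk}=\sum_g w_{gi}(a_{gk}-a_{gj})\frac{\gamma_g}{\pi_g}.$$
Up to scaling, $\Gamma_{ijk}$ is the asymptotic covariance between $\hat\tau_i$ and the difference in length between $C_k$ and $C_j$.

**Theorem 1.** *Fix $K$, $u$, $\pi$ and the limiting error laws in Assumption 1.*

*(i) Suppose that $J$ is a singleton. Alternatively, suppose that $\Gamma_{ijk}=0$ for all $i,j,k\in J$, and that the limiting law of $\varepsilon_i^2$ is nondegenerate at each support point. Then $\liminf P(\tau\in\hat C)\ge1-\alpha$ along every sequence with these limits.*

*(ii) Suppose that $J$ has at least two elements, the smallest two being $j<k$, and that $(\Gamma_{jjk},\Gamma_{kjk})\neq(0,0)$. Then $\lim P(\tau\in\hat C)<1-\alpha$ along some sequence with these limits.*

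Ties cannot be avoided. For large $K$, the narrowest window is the unique minimizer of $L_j$. For small $K$, every minimizer has minimal variance. So some $K$ produces a tie unless the narrowest window has minimal variance, which it never has under homoskedasticity with $m\ge2$. The location of a tie does not depend on $\gamma$, and $\Gamma_{kjk}$ is a nonzero linear function of $\gamma$ by Lemma 2 below. Part (ii) therefore applies to all third moments outside a hyperplane.

**Remark 1.** Let $u=(-3,\dots,3)$, with equal probabilities and a common error law with $\gamma\neq0$. There are two windows, with weights
$$w_1=(0,1,-2,\tfrac56,\tfrac13,-\tfrac16,0),\qquad w_2=(\tfrac23,-\tfrac13,-\tfrac43,\tfrac7{10},\tfrac4{10},\tfrac1{10},-\tfrac2{10}).$$
If $\Gamma_{112}=\Gamma_{212}=0$, then $\sum w_{g1}^3\sum w_{g2}^3=\sum w_{g1}^2w_{g2}\sum w_{g1}w_{g2}^2$. The two sides are about $10.9$ and $15.3$. Hence any skewness causes undercoverage at the tie.

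The next result shows how large the distortion can be.

**Theorem 2.** *Fix $m\ge1$ and $K>0$.*

*(i) For every $\epsilon>0$, there is a sequence satisfying Assumption 1, with $m$ windows, $m+3$ support points, binary outcomes, equal limiting variances and CEF $\mu^+$, such that*
$$\limsup_{N\to\infty}P(\tau\in\hat C)\le(1-\alpha)^m+\epsilon .$$

*(ii) Every sequence satisfying Assumption 1 with $m$ windows has*
$$\liminf_{N\to\infty}P(\tau\in\hat C)\ge\max\{1-m\alpha,\,(1-2\alpha)^m\}.$$
*If the $\sigma_g^2$ are equal, and each $\mu_N$ is convex on one side of the cutoff and concave on the other, the bound improves to $(1-\alpha)^m$.*

Part (ii) holds for any rule that selects a window, including one that knows $\tau$ and tries to miss it. Over the class in its last sentence, length minimization thus has the same worst-case coverage as that rule. At the 95% level, this is 77% with five windows and 49% with fourteen.

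**Remark 2.** Suppose that the procedure is run at nominal level $1-\alpha'$ in order to guarantee coverage $1-\alpha$ in all designs with $m$ windows. By Theorem 2, $\alpha'=\alpha/m$ is sufficient, and $\alpha'\le1-(1-\alpha)^{1/m}$ is necessary. For $\alpha=0.05$ the last number is below $1.03\,\alpha/m$. Essentially the full Bonferroni correction is required.

The problem is not confined to the uniform kernel. For another kernel, define $\hat C$ by using the kernel-weighted least squares weights in (3.1). Length is then minimized over all $h\le\infty$ that give positive weight to at least two points on each side.

**Theorem 3.** *Let the kernel be even, continuous on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere. For every $M\ge1$, $K>0$ and $\epsilon>0$, there is a sequence satisfying Assumption 1, with $\mu=0$ and $2M+3$ equally spaced support points, such that*
$$\limsup_{N\to\infty}P(\tau\in\hat C)\le(1-\alpha/2)^M+\epsilon .$$

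The construction uses very unequal probabilities and variances.

### 4.2. Increasing number of support points

The preceding examples are tuned to a tie. We now consider a balanced design that needs no tuning. We condition on the running variable, as KR do in constructing the BSD CI.

The function $F(t)=\log\operatorname{cv}(e^{5t/2})-t/2$ describes log length as a function of log bandwidth. By Lemma 1 it has a unique minimizer $t_*$, with $F''(t_*)>0$. Put $r_*=e^{5t_*/2}$ and $A=F''(t_*)/2$.

**Assumption 2.** There are exactly $n$ observations at each of the points $\pm(g-\frac12)d$, $g=1,\dots,G$. The errors are independent, and are distributed as fixed, bounded, mean-zero variables $\varepsilon_+$ and $\varepsilon_-$ on the two sides. At least one of $\varepsilon_+^2,\varepsilon_-^2$ is nondegenerate. Let $\sigma^2=\mathbb E\varepsilon_+^2+\mathbb E\varepsilon_-^2$, and let $k_*$ solve $Kd^2k_*^2/6=2r_*\sigma/\sqrt{nk_*}$. The quantities $n,G,d,K$ vary so that
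$$k_*\to\infty,\qquad G\ge2k_*,\qquad n/\log k_*\to\infty,\qquad n/k_*^2\to0 .$$

The optimal window has about $k_*$ support points and $N_*=nk_*$ observations on each side. Define
$$\omega^2=\frac{\mathbb V(\varepsilon_+^2)+\mathbb V(\varepsilon_-^2)}{\sigma^4},\qquad\rho=\frac{\mathbb E\varepsilon_+^3-\mathbb E\varepsilon_-^3}{\sigma^3\omega}.$$
Let $W$ be a two-sided standard Brownian motion, and let $\hat u$ minimize $u^2+W(u)$, so that $\hat u$ has the distribution of Chernoff (1964). Put $\mathfrak m=-\mathbb EW(\hat u)>0$.

**Theorem 4.** *Under Assumption 2, with CEF $\mu^\pm$,*
$$P(\tau\in\hat C)=1-\alpha\mp c_\alpha\,\rho\,\omega^{1/3}N_*^{-1/6}+o(N_*^{-1/6}),$$
*where, with $\phi$ the standard normal density,*
$$c_\alpha=\mathfrak m\Big(\frac2{5A}\Big)^{1/3}\big[\phi(\operatorname{cv}(r_*)-r_*)-\phi(\operatorname{cv}(r_*)+r_*)\big]>0 .$$

If $\rho\ne0$, one of the two CEFs gives undercoverage of order $N_*^{-1/6}$. At the nonrandom window with $\lceil k_*\rceil$ points per side, the bounds in the proof give an error of only $O(\sqrt{\log N_*/N_*})$. For fixed $K$ and $d=1/G$, the theorem applies when $N^{7/15}\ll G\ll N/\log N$, and the rate is $N^{-2/15}$.

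**Remark 3.** We have $\mathbb E\hat u^2\approx0.264$ (Groeneboom and Wellner, 2001) and $\mathbb E\min_u\{u^2+W(u)\}\approx-0.791$ (Janson, Louchard, and Martin-Löf, 2010, after rescaling). Thus $\mathfrak m\approx1.05$. For $\alpha=0.05$, $r_*\approx0.534$, $A\approx0.84$ and $c_\alpha\approx0.073$. Suppose that $\varepsilon_+$ and $-\varepsilon_-$ are centered Bernoulli variables with success probability $0.1$. Then $\rho=1$ and $\omega^2=32/9$. The leading term is about 2.9 percentage points at $N_*=10^3$, and still 0.9 points at $N_*=10^6$.

## 5. Honest Confidence Intervals

Ties arise because the set of available estimators is not convex. For $\lambda$ in the unit simplex of $\mathbb R^m$, define
$$\hat\tau_\lambda=\sum_j\lambda_j\hat\tau_j,\qquad B_\lambda=\sum_j\lambda_jB_j,\qquad\widehat{\rm se}_\lambda^{\,2}=\sum_g\Big(\sum_j\lambda_j\hat w_{gj}\Big)^2\frac{\hat\sigma_g^2}{n_g}.$$
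Let $\hat\lambda$ minimize the convex function $\chi(B_\lambda,\widehat{\rm se}_\lambda)$, and put $\tilde C=[\hat\tau_{\hat\lambda}\pm\chi(B_{\hat\lambda},\widehat{\rm se}_{\hat\lambda})]$. This is a restricted version of the optimization over all weights in Donoho (1994) and Imbens and Wager (2019). Here its purpose is coverage.

**Proposition 1.** *The CI $\tilde C$ is never longer than $\hat C$. Under Assumption 1, with $K$ replaced by an arbitrary sequence $K_N\ge0$, it satisfies $\liminf P(\tau\in\tilde C)\ge1-\alpha$.*

Taking $K_N$ proportional to $\sqrt N$ covers a fixed support with a fixed smoothness bound.

## 6. Conclusions

Consistency of the variance estimator does not justify reporting the shortest of several honest CIs. With a discrete running variable and skewed errors, doing so can be as harmful as a deliberate search for a misleading interval. With few support points, averaging over windows removes the problem at no cost in length. Our results concern the criterion that KR describe, which uses a separate variance estimate at each support point. We have not determined the worst case for rules that choose the bandwidth from a pooled variance estimate.

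## Appendix A. Proofs of Results in Section 4

We write $z=z_{1-\alpha}$, and $\chi_B,\chi_s$ for the partial derivatives of $\chi$.

### A.1. Auxiliary lemmas

**Lemma 1.** *The function $\operatorname{cv}$ is strictly increasing, and $\operatorname{cv}(r)-r$ decreases to $z$. The function $\chi$ is convex, with $\chi_B=\operatorname{cv}'(r)$ increasing in $r=B/s$ and $z\le\chi_s\le z_{1-\alpha/2}$. Setting $\chi(B,s)=B+zs$ for $s\le0$ gives a $C^1$ function on $\{B>0\}$. Finally, $e(r)=r\operatorname{cv}'(r)/\operatorname{cv}(r)$ increases from 0 to 1, with positive derivative for $r>0$. Hence $F''>0$, and $F$ is minimized where $e(r_*)=1/5$.*

*Proof.* Differentiating $\Phi(\operatorname{cv}-r)-\Phi(-\operatorname{cv}-r)=1-\alpha$ gives $\operatorname{cv}'=\tanh(r\operatorname{cv})$. So $\operatorname{cv}$ is increasing and convex with slope below one, and its perspective $\chi$ is convex. The defining equation gives $\operatorname{cv}-r\to z$. Next, $\chi_s=\operatorname{cv}-r\operatorname{cv}'$ has derivative $-r\operatorname{cv}''\le0$ in $r$. Since $r(1-\operatorname{cv}')\to0$, we have $(\chi_B,\chi_s)\to(1,z)$ as $r\to\infty$, which gives the extension. The function $e$ is the product of $r/\operatorname{cv}$ and $\operatorname{cv}'$, and both increase from 0 to 1 with positive derivative. Lastly, $F'=\frac52e-\frac12$. ∎

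**Lemma 2.** *For any nonnegative kernel, (3.1) gives the worst-case conditional bias. If $\mu$ is convex on one side and concave on the other, the biases of all windows have the same weak sign. For the uniform kernel, $0<b_1<\dots<b_m$, and a point that first enters in window $j\ge2$ has $w_{gj}\neq0$.*

*Proof.* Consider one side, with distances $0\le y_1<\dots<y_k$ from the cutoff and regression weights $p_g$. We use Jacobi's formula, a consequence of the Cauchy–Binet identity. It says that the fitted line is the average of the lines through pairs of points, with weights proportional to $p_gp_{g'}(y_g-y_{g'})^2$.

At zero, the line through two points of $\mu$ has error at most $Ky_gy_{g'}/2$ in absolute value, with equality when $\mu''=\pm K$. It lies below $\mu$ there if $\mu$ is convex. This gives the first two claims. It also gives $b_1>0$, since distances on the left are positive.

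For $k\ge3$, the weight of $y_k$ in the intercept has the sign of $\sum_gp_gy_g(y_g-y_k)<0$. By the least squares updating formula, adding $y_k$ changes the intercept by this weight times the old fit's prediction error at $y_k$. For the response $y^2$, that error is positive by Jacobi's formula. So the intercept falls, and $b_j$ rises. ∎

View $L_j$ as a smooth function of $(u,\pi,\sigma^2)$, and put $\hat\pi_g=n_g/N$. Let $\hat L_j=L_j(u_N,\hat\pi,\hat\sigma^2)$, which is $\sqrt N$ times the half-length of $C_j$. Let $L_{jN}=L_j(u_N,\pi,\sigma_N^2)$, where $\sigma^2_{gN}$ is the error variance at sample size $N$.

Let $(\xi_g,\eta_g)$ be independent centered normal vectors. Their covariance matrix is $\pi_g^{-1}$ times the limiting covariance matrix of $(\varepsilon_i,\varepsilon_i^2)$ at point $g$. Let $\zeta\sim\mathcal N(0,\operatorname{diag}\pi-\pi\pi')$ be independent of them. Put
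$$Z_j=\frac1{s_j}\sum_gw_{gj}\xi_g,\qquad D_j=\sum_ga_{gj}\eta_g+(\nabla_\pi L_j)'\zeta .$$

**Lemma 3.** *Under Assumption 1, every subsequence has a further subsequence along which, jointly in $j$,*
$$\frac{\hat\tau_j-\tau}{\widehat{\rm se}_j}\overset d\to Z_j+\beta_j,\qquad\frac{B_j}{\widehat{\rm se}_j}\overset P\to r_j,\qquad\sqrt N(\hat L_j-L_{jN})\overset d\to D_j,$$
*for constants $|\beta_j|\le r_j$. Under $\mu^\pm$ the whole sequence converges, with $\beta_j=\pm r_j$. Also, $\operatorname{Cov}(Z_i,D_k-D_j)=\Gamma_{ijk}/s_i$.*

*Proof.* By the central limit theorem for bounded triangular arrays, $\sqrt N(\bar\varepsilon_g,\hat\sigma_g^2-\sigma_{gN}^2,\hat\pi_g-\pi_g)_g$ converges in distribution to $(\xi_g,\eta_g,\zeta_g)_g$. Let $R_{gN}$ be $\sqrt N$ times the remainder, at support point $g$, of the one-sided linear expansion of $\mu_N$ around zero. Then
$$\sqrt N(\hat\tau_j-\tau)=\sum_g\hat w_{gj}(\sqrt N\bar\varepsilon_g+R_{gN}).$$
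The $R_{gN}$ are nonrandom and bounded, so they converge along a subsequence. Slutsky's lemma, Lemma 2 and the delta method give the limits. The covariance follows from $\operatorname{Cov}(\xi_g,\eta_g)=\gamma_g/\pi_g$. ∎

### A.2. Proof of Theorem 1

With probability tending to one, $\hat\jmath\in J$.

*Part (i).* The singleton case follows from Lemma 3. Otherwise, pass to a subsequence on which Lemma 3 holds and $\sqrt N(L_{jN}-\min_iL_{iN})\to c_j\in[0,\infty]$. For $j<k$, the difference $D_k-D_j$ is nondegenerate, because it involves $\eta_g$ for a point that first enters in window $k$. So $c_j+D_j$ has an almost surely unique minimizer, and $\hat\jmath$ converges to it jointly with the $t$-statistics. This minimizer is independent of $(Z_i)_{i\in J}$. The limiting coverage is thus an average of numbers that are at least $1-\alpha$.

*Part (ii).* Take $u_N=(1+t/\sqrt N)u$ and the CEF $\mu^\pm$. Use the limiting error laws, but multiply the errors outside window $k$ by $1+N^{-1/4}$. By Lemma 2, this raises $L_{iN}$ by an amount of order $N^{-1/4}$ for $i>k$. Hence $\hat\jmath\in\{j,k\}$ with probability tending to one.

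Since $b_j<b_k$ and $L_j=L_k$, we have $s_j>s_k$, and so $r_j<r_k$. Therefore
$$c=\lim\sqrt N(L_{jN}-L_{kN})=2tK\{b_j\operatorname{cv}'(r_j)-b_k\operatorname{cv}'(r_k)\}$$
takes every real value as $t$ varies.

Put $D=D_k-D_j$, which is nondegenerate by hypothesis, and $E_i^\pm=\{|Z_i\pm r_i|\le\operatorname{cv}(r_i)\}$. In the limit, window $k$ is selected when $D<c$. The limiting coverage is $1-\alpha+\psi^\pm(c)$, where
$$\psi^\pm(c)=P(E_k^\pm,D<c)-P(E_j^\pm,D<c).$$
Central symmetry of $(Z_j,Z_k,D)$ and $P(E_j^+)=P(E_k^+)$ give $\psi^-(c)=-\psi^+(-c)$. If no choice of $t$ and sign gave undercoverage, $\psi^+$ would therefore vanish identically. Then $P(E_j^+\mid D)=P(E_k^+\mid D)$.

Multiply this identity by $e^{\theta D}/\mathbb Ee^{\theta D}$ and take expectations. With $Z$ standard normal, we obtain, for all $\theta$,
$$P\big(|Z+r_j+\theta\Gamma_{jjk}/s_j|\le\operatorname{cv}(r_j)\big)=P\big(|Z+r_k+\theta\Gamma_{kjk}/s_k|\le\operatorname{cv}(r_k)\big).$$
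If exactly one $\Gamma$ is zero, one side is $1-\alpha$ and the other tends to zero as $\theta\to\infty$. If neither is zero, maximizing both sides over $\theta$ gives $\operatorname{cv}(r_j)=\operatorname{cv}(r_k)$. Both cases are contradictions. ∎

### A.3. Proof of Theorem 2

*Part (i), step 1: a design in which all windows tie.* The construction has three small parameters $\theta,t,q>0$. Put $\sigma^2=q(1-q)$, define $d$ by $Kd^2=\sigma/t$, and let
$$u=d\cdot(-1,-\tfrac12,1,v_1,\dots,v_m).$$
The outer point $dv_j$ has probability $\pi_j=\theta^{m+1-j}$. Write $\Pi_j=\pi_1+\dots+\pi_j$. Each of the three inner points has probability $\pi_0=(1-\Pi_m)/3$.

Consider the regression on the inner points and the first $j$ outer points. Let $\bar b_j(v)$ and $\bar s_j(v)$ be its values of $b_j$ and $s_j$ when $d=\sigma=1$. With common variance $\sigma^2$,
$$L_j=\frac\sigma t\,\chi\big(\bar b_j(v),\,t\,\bar s_j(v)\big).\tag{A.1}$$

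These functions are smooth near $v^0=(2,\dots,2)$. At $v^0$, the inner weights are $(1,-2,2)$, and the outer weights are $-\pi_i/\Pi_j$ for $i\le j$. Using $x^2=3x-2+(x-1)(x-2)$, we find at $v^0$ that
$$\bar b_j=\frac54,\qquad\frac{\partial\bar b_j}{\partial v_i}=\frac{\pi_i}{2\Pi_j}\mathbb I\{i\le j\},\qquad\bar s_j^2=\frac9{\pi_0}+\frac1{\Pi_j}.$$
The Jacobian is triangular and invertible. By Lemma 1 and the implicit function theorem, the $m$ equations $\chi(\bar b_j(v),t\bar s_j(v))=5/4$ have a $C^1$ solution $v(t)$ with $v(0)=v^0$. Differentiating them gives
$$v_j'(0)=-2z\,\frac{f(\Pi_j)-f(\Pi_{j-1})}{\Pi_j-\Pi_{j-1}},\qquad f(p)=\sqrt{9p^2/\pi_0+p},\qquad\Pi_0=0 .$$
Since $f''=-1/(4f^3)<0$, these derivatives increase strictly in $j$. For small $t>0$ we thus have $1<v_1(t)<\dots<v_m(t)$. The design then has exactly $m$ windows, and all $L_j$ equal a common value $L$. The Jacobian of $(L_j)$ in $v$ remains invertible.

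*Step 2: the sequence.* Let $Y_i$ be binary with mean $q-KX_i|X_i|/2$, which lies in $(0,1)$ for large $N$. Then $\sqrt N(\sigma_{gN}^2-\sigma^2)$ converges. Use the outer points $v(t)+y/\sqrt N$. By invertibility of the Jacobian, we can choose $y\in\mathbb R^m$ so that $\sqrt N(L_{jN}-L)\to z^2/(2\pi_j)$ for all $j$. Define
$$\Delta_{jN}=\frac{2\pi_j}z\sqrt N(\hat L_j-L),\qquad T_{jN}=\frac{\hat\tau_j-\tau}{\widehat{\rm se}_j}-\operatorname{cv}\Big(\frac{B_j}{\widehat{\rm se}_j}\Big).$$
If $T_{jN}>0$, then $C_j$ misses $\tau$. By Lemma 3, these variables converge jointly to
$$\Delta_j=z+2\pi_jD_j/z,\qquad T_j=Z_j+r_j-\operatorname{cv}(r_j).$$

*Step 3: the limit.* Write $\xi_g=\sigma V_g/\sqrt{\pi_g}$, with the $V_g$ independent standard normal. A centered Bernoulli variable satisfies $\varepsilon^2=\sigma^2+(1-2q)\varepsilon$, so $\eta_g=(1-2q)\xi_g$. Hence
$$D_j=(1-2q)\frac{\chi_s}{2\bar s_j}\sum_gw_{gj}^2\pi_g^{-3/2}V_g+(\nabla_\pi L_j)'\zeta,\qquad Z_j=\frac1{\bar s_j}\sum_gw_{gj}\pi_g^{-1/2}V_g .$$

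We take three limits in turn.

1. As $q\to0$, the term in $\zeta$ vanishes, since by (A.1) it is proportional to $\sigma$.
2. As $t\to0$, the weights tend to their values at $v^0$ and $r_j\to\infty$. So $\chi_s\to z$ and $\operatorname{cv}(r_j)-r_j\to z$.
3. As $\theta\to0$, we have $\bar s_j\sim\pi_j^{-1/2}$, and outer point $j$ dominates both sums. So $2\pi_jD_j/z\to V_j$ and $Z_j\to-V_j$.

Thus $(\Delta_j,T_j)_j$ tends to $(V_j+z,\,-V_j-z)_j$.

Consider the event that $\Delta_i<0$ for some $i$, and that for every $j$ either $\Delta_j>0$ or $T_j>0$. On its finite-sample version, the selected window has $\Delta_{jN}<0$ and therefore misses $\tau$. The event is an open set, and its probability in the final limit is $P(\min_jV_j<-z)=1-(1-\alpha)^m$. Applying the portmanteau theorem to each limit proves (i).

*Part (ii).* The CI $\hat C$ covers whenever all $C_j$ do. By Lemma 3 it suffices to bound
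$$p=P\big(|Z_j+\beta_j|\le\operatorname{cv}(r_j)\text{ for all }j\big).$$
The union bound gives $p\ge1-m\alpha$. Šidák's (1967) inequality states that a centered normal vector satisfies $P(|Z_j|\le c_j\ \forall j)\ge\prod_jP(|Z_j|\le c_j)$. Each event in $p$ contains $\{|Z_j|\le z\}$, so $p\ge(1-2\alpha)^m$.

For the last claim, the $\beta_j$ have a common weak sign by Lemma 2. By symmetry we may take $\beta_j\le0$. On window $j$, $w_{gj}/\pi_g$ is affine in $u_g$ on each side. For $i<j$, the vector $w_i-w_j$ is nonzero and annihilates such functions. Under homoskedasticity, it follows that $\operatorname{Cov}(s_iZ_i,s_jZ_j)=s_j^2<s_i^2$.

So $(s_jZ_j)$ has the law of a Brownian motion at the times $s_j^2$. The density of $Z$ at $x$ is therefore a function of $(|x_j|)_j$ times $\exp(\sum_j\kappa_jx_jx_{j+1})$, with all $\kappa_j>0$. Given $(|Z_j|)_j$, the variables $\operatorname{sign}Z_1$ and $\operatorname{sign}(Z_jZ_{j+1})$, $j<m$, are independent with nonnegative means. Every product of the signs of the $Z_j$ thus has nonnegative conditional mean. This is a simple case of the inequality of Griffiths (1967).

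Put $c_j^\pm=\operatorname{cv}(r_j)\pm|\beta_j|>0$. The indicator of the $j$th event in $p$ is
$$\tfrac12\big(\mathbb I\{|Z_j|\le c_j^-\}+\mathbb I\{|Z_j|\le c_j^+\}\big)+\tfrac12\operatorname{sign}(Z_j)\,\mathbb I\{c_j^-<|Z_j|\le c_j^+\}.$$
Expand the product over $j$, and drop the terms that contain signs, which have nonnegative means. Šidák's inequality, applied to the remaining terms, gives
$$p\ge\prod_jP\big(|Z_j+\beta_j|\le\operatorname{cv}(r_j)\big)\ge(1-\alpha)^m.\qquad∎$$

### A.4. Proof of Theorem 3

Let $\theta>0$ be small, and measure support points and bandwidths in units of $\theta N^{-1/4}$. The outer points are $u_g=g+\frac12$, $g=1,\dots,2M$, with
$$\pi_g=\theta^{2M+1-g},\qquad\sigma_g^2=4g^2\pi_g\nu_g .$$
Here $\nu_g=1/\theta$ for odd $g$, and $\nu_g\in[\frac12,2]$ is to be chosen for even $g$. The inner points $-\frac32,-\frac12,\frac12$ share the remaining probability equally and have error variance $\theta$. All admissible $h\le\frac52$ give the same estimator, so we may restrict $h$ to the compact set $[\frac52,\infty]$.

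*Step 1: the weights.* Let $\ell_g$ be the extrapolation to zero through the points $\frac12$ and $u_g$. It puts weight $-1/(2g)$ on $\bar Y_g$. Let $u_g$ be the outermost point with positive kernel weight. The kernel weights of all points nearer to the cutoff are then bounded away from zero. By Jacobi's formula, the weights of the right intercept are within $O(\theta)$ of a convex combination of those of $\ell_{g-1}$ and $\ell_g$, uniformly in $h$. At $h=u_g+1$, they are within $O(\theta)$ of those of $\ell_g$.

Let $y(h)$ be the vector with entries $w_g(h)\sigma_g/\sqrt{\pi_g}$, so that $s(h)=\|y(h)\|$. Put $H_j=[u_{2j},u_{2j+2}]$ for $j<M$, and $H_M=[u_{2M},\infty]$. For $h\in H_j$ there are $\lambda\in[0,1]$ and an odd index $o$ such that, with $e_g$ the unit vectors,
$$y(h)=-(1-\lambda)\sqrt{\nu_{2j}}\,e_{2j}-\lambda\theta^{-1/2}e_o+O(\sqrt\theta).\tag{A.2}$$
At $h=u_{2j}+1$ we can take $\lambda=0$.

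*Step 2: ties.* The bias term in $L(h)$ is $O(\theta^2)$. So (A.2) gives
$$\min_{H_j}L=z_{1-\alpha/2}\sqrt{\nu_{2j}}+o(1)$$
as $\theta\to0$, uniformly in $(\nu_2,\nu_4,\dots,\nu_{2M})$. The continuous function $\min_{H_j}L-z_{1-\alpha/2}$ is thus negative on the face $\nu_{2j}=\frac12$ of the cube and positive on the opposite face. By the Poincaré–Miranda theorem, these $M$ functions have a common zero. Fix it, and let $H_j^*=\arg\min_{H_j}L$. By (A.2), $y(h)\to-e_{2j}$ uniformly on $H_j^*$ as $\theta\to0$.

*Step 3: selection.* Give the error at point $g$ the mean-zero two-point law with variance $\sigma_g^2$ and skewness $S\sqrt{\pi_g}$. It satisfies $\varepsilon^2=\sigma_g^2+S\sqrt{\pi_g}\sigma_g\varepsilon$. Writing $\xi_g=\sigma_gV_g/\sqrt{\pi_g}$, we get $\eta_g=S\sigma_g^2V_g$.

The weights, and the derivatives of $L(h)$ in $(\pi,\sigma^2)$, are jointly continuous. So the expansions in Lemma 3 hold uniformly in $h$, with
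$$Z(h)=\frac{y(h)'V}{s(h)},\qquad D(h)=\frac{S\chi_s}{2s(h)}\sum_gy_g(h)^2V_g+(\nabla_\pi L(h))'\zeta .$$
Any minimizer of $\hat L$ over $H_j$ approaches $H_j^*$ in probability. Evaluating the expansion at such a minimizer and on $H_j^*$ gives
$$\sqrt N\big(\min_{H_j}\hat L-z_{1-\alpha/2}\big)/S\overset d\to\Delta_j=\min_{H_j^*}D(h)/S .$$
At that minimizer, the $t$-statistic minus its critical value is at least its minimum over $H_j^*$, up to $o_P(1)$. This minimum converges, jointly with the above, to $T_j=\min_{H_j^*}\{Z(h)-\operatorname{cv}(r(h))\}$.

Let $S\to\infty$ and then $\theta\to0$. Then
$$(\Delta_j,T_j)\to\big(\tfrac12z_{1-\alpha/2}V_{2j},\ -V_{2j}-z_{1-\alpha/2}\big).$$
The CI misses $\tau$ on the open event that $\Delta_j$ has a unique minimizer and $T_j>0$ there. In the limit this event has probability $1-(1-\alpha/2)^M$. The portmanteau theorem completes the proof. ∎

### A.5. Proof of Theorem 4

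Index windows by their number $k$ of points per side. Put $\delta=N_*^{-1/3}$, $\ell=\log N_*$, $k_1=\lceil k_*\rceil$ and $x_k=k/k_*-1$. Assumption 2 gives $k_*\delta\to\infty$ and $\ell/n\to0$. Constants $c,C>0$ do not depend on the sample size.

The weights on the right are $w_{gk}=1/k+\{3k-6(g-\frac12)\}/(k^2-1)$, and those on the left are their negatives. The worst-case bias and the variance are
$$B_k=Kd^2\,\frac{2k^2+1}{12},\qquad{\rm se}_k^2=\frac{\sigma^2}n\,\frac{4k^2-1}{k(k^2-1)} .$$
Therefore $\log\chi(B_k,{\rm se}_k)=\text{constant}+f(x_k)+O(k^{-2})$, where $f(x)=F(t_*+\log(1+x))-F(t_*)$. We have $f(x)=Ax^2+O(|x|^3)$ near zero and $f(x)\ge cx^2$ on $[-\frac12,1]$. Also, $f$ is monotone on each side of zero and diverges at both ends of its domain. The normalized weights satisfy
$$y_{gk}=w_{gk}/\|w_k\|=k^{-1/2}\{2-3(g-\tfrac12)/k+O(k^{-2})\}.\tag{A.3}$$

In this proof, let
$$\xi_g=\frac{\sqrt n(\bar\varepsilon_{g+}-\bar\varepsilon_{g-})}\sigma,\qquad\eta_g=\sqrt n\Big(\frac{\hat\sigma_{g+}^2+\hat\sigma_{g-}^2}{\sigma^2}-1\Big).$$
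These pairs are i.i.d. with mean zero, $\mathbb V(\xi_g)=1$, $\mathbb V(\eta_g)\to\omega^2$ and covariance $\rho\omega$. They are sub-Gaussian uniformly in $n$, by the bounded differences inequality. The standardized noise of $\hat\tau_k$ and the relative error of its variance estimate are
$$T_k=\sum_{g\le k}y_{gk}\xi_g,\qquad U_k=\frac{\widehat{\rm se}_k^{\,2}}{{\rm se}_k^2}-1=n^{-1/2}\sum_{g\le k}y_{gk}^2\eta_g .$$

A linear combination of the $\xi_g$ or of the $\eta_g$ exceeds $C\sqrt\ell$ times the norm of its coefficients, in absolute value, with probability at most $N_*^{-2}$. Steps 1 and 2 use this bound for $O(k_*)$ combinations. They hold on an event of probability $1-O(1/N_*)$, with nonrandom bounds on the remainders.

*Step 1: localization.* Let $\hat H_k$ be the estimated half-length, and $\hat k$ its minimizer. For any fixed $C_0$, we have $|U_k|\le C\sqrt{\ell/(nk)}=o(1)$ for all $k\le C_0k_*$. If $C_0$ is large and $k>C_0k_*$, then $\hat H_k\ge B_k>\hat H_{k_1}$. The shape of $f$ now gives $\hat k\in[k_*/2,2k_*]$.

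On this range, the elasticity of $\chi$ with respect to the variance is $(1-e(B_k/{\rm se}_k))/2=\frac25+O(|x_k|+k_*^{-2})$. Hence
$$\log\frac{\hat H_k}{\hat H_{k_1}}=f(x_k)+\tfrac25(U_k-U_{k_1})+O\big(k_*^{-2}+\ell\delta^3+|x_k|\ell^{1/2}\delta^{3/2}\big).\tag{A.4}$$
By (A.3), $|U_k-U_{k_1}|\le C\{\ell\delta^3(|x_k|+1/k_*)\}^{1/2}$. So (A.4) is positive when $|x_k|>\ell\delta$. It follows that $\hat k\in I=\{k:|x_k|\le\ell\delta\}$.

*Step 2: separating the edge of the window.* Let $k_0=\min I$, and define
$$S_k=k_*^{-1/2}\Big(\sum_{g\le k}\xi_g-\sum_{g\le k_1}\xi_g\Big).$$
Define $S_k'$ in the same way from the $\eta_g$. For $k\in I$, (A.3) gives $y_{gk}=-k_*^{-1/2}(1+O(\ell\delta))$ if $k_0<g\le k$. It gives $y_{gk}-y_{gk_0}=O(k_*^{-1/2}\ell\delta)$ if $g\le k_0$. Therefore, uniformly on $I$,
$$T_k=T_{k_0}+S_{k_0}-S_k+O(\ell^{3/2}\delta),\qquad U_k-U_{k_1}=\delta^{3/2}S_k'+O(\ell^{3/2}\delta^{5/2}).\tag{A.5}$$

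Thus (A.4) equals $Q_k+o(\delta^2)$ on $I$, where $Q_k=Ax_k^2+\frac25\delta^{3/2}S_k'$. For some nonrandom $\epsilon_N\to0$,
$$\hat k\in\mathcal K=\{k\in I:Q_k\le\min_IQ+\epsilon_N\delta^2\}.$$
Let $\underline S$ and $\overline S$ be the minimum and maximum of $S_k$ over $\mathcal K$. The variables $\underline S,\overline S,S_{k_0}$ depend only on points $g>k_0$, so they are independent of $T_{k_0}$.

*Step 3: the cube-root limit.* Put $x_k=\delta u$. Since $k_*\delta\to\infty$, Donsker's theorem for triangular arrays gives $\delta^{-1/2}(S,S')\overset d\to(\tilde W,\omega W)$ on compact sets. Here $\tilde W$ and $W$ are two-sided standard Brownian motions with correlation $\rho$. So $\delta^{-2}Q$ converges to $Au^2+\frac25\omega W(u)$. This process has an almost surely unique minimizer $\tilde u$ (Kim and Pollard, 1990, Lemmas 2.5 and 2.6).

For large samples, every $k\in\mathcal K$ has $Q_k\le Q_{k_1}+\epsilon_N\delta^2\le\delta^2$. Apply the maximal inequality for sub-Gaussian sums on the shells $2^iy<|u|\le2^{i+1}y$. For large $y$, this gives
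$$P\big(\max_{\mathcal K}|x_k|>y\delta\big)\le Ce^{-cy^3}.$$
Applying it again on $|u|\le y$ gives $P(\max_{\mathcal K}|S_k|>y\sqrt\delta)\le Ce^{-cy}$.

By the argmax theorem, $\delta^{-1/2}\underline S$ and $\delta^{-1/2}\overline S$ both converge in distribution to $\tilde W(\tilde u)$. By the tail bound, their first two moments converge as well. Brownian scaling gives
$$\mathbb E\tilde W(\tilde u)=\rho\,\mathbb EW(\tilde u)=-\rho\,\mathfrak m\Big(\frac{2\omega}{5A}\Big)^{1/3}.\tag{A.6}$$

*Step 4: coverage.* Under $\mu^+$, window $k$ covers $\tau$ if and only if $|T_k+B_k/{\rm se}_k|\le\hat H_k/{\rm se}_k$. On $I$, the two ratios are $r_*+O(\ell\delta)$ and $\operatorname{cv}(r_*)+O(\ell\delta)$. By the Berry–Esseen theorem for the individual errors, the distribution function of $T_{k_0}$ is within $O(N_*^{-1/2})$ of $\Phi$.

Now use (A.5), and condition on the points $g>k_0$. Up to $O(\ell^{3/2}\delta)$, the coverage is at least
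$$\mathbb E\big[\Phi(\operatorname{cv}(r_*)-r_*+\underline S-S_{k_0})-\Phi(-\operatorname{cv}(r_*)-r_*+\overline S-S_{k_0})\big].$$
It is at most the same expression with $\underline S$ and $\overline S$ exchanged. We have $\mathbb ES_{k_0}=0$, and all three variables have second moments $O(\ell\delta)$. A Taylor expansion and (A.6) show that both bounds equal $1-\alpha-c_\alpha\rho\,\omega^{1/3}\sqrt\delta+o(\sqrt\delta)$. Under $\mu^-$ the bias changes sign, and so does the leading term. ∎

## Appendix B. Proofs of Results in Section 5

*Proof of Proposition 1.* The vertices of the simplex give the CIs $C_j$, which proves the claim about length. For coverage, pass to a subsequence on which $K_N\to K\in[0,\infty]$.

Suppose that $K<\infty$. After scaling by $\sqrt N$, the criterion converges uniformly in probability to $\chi(K\sum_j\lambda_jb_j,s(\lambda))$, where $s(\lambda)$ is a weighted Euclidean norm of $\sum_j\lambda_jw_j$. By Lemma 2 the $w_j$ are linearly independent. Distinct points of the simplex thus give non-proportional vectors, so $s$ is strictly convex on it.

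Since $\chi$ is convex and strictly increasing in $s$, the limit has a unique minimizer $\lambda^*$. Hence $\hat\lambda\overset P\to\lambda^*$. As in Lemma 3, along a further subsequence the $t$-statistic converges to $\mathcal N(\beta,1)$ and its critical value to $\operatorname{cv}(r)$, for constants $|\beta|\le r$. The limiting coverage is at least $1-\alpha$.

Suppose that $K=\infty$. At the first vertex, the derivative of the scaled criterion toward vertex $j>1$ is $K_N(b_j-b_1+o_P(1))+O_P(1)$. By Lemma 2, it is positive with probability tending to one. By convexity, $\tilde C=C_1$ with probability tending to one.

Given the running variable, the standardized noise of $\hat\tau_1$ is asymptotically standard normal, and its bias is at most $B_1$ in absolute value. Since $\chi_s$ is bounded, estimating the standard error changes the half-length by $o_P(1)$ standard deviations. Hence $C_1$ has limiting coverage at least $1-\alpha$. ∎
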